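# The price of a rejection budget for FDR control under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that at most $\kappa$ of $m$ hypotheses may be rejected. Drawing $\kappa$ entries by lot from the rejections of a step-up test preserves its false discovery rate (FDR). We ask what is possible without a lottery. Consider all non-randomized tests which respect the budget, reject no $p$-value above some $\lambda<1$, and reject something whenever a given step-up test, truncated at $k=o(m)$, does. We determine their minimax FDR under arbitrary dependence asymptotically, in the range below $1-\lambda$. For linear critical values and $\kappa\le k$, the dependence correction grows linearly in $k$ instead of logarithmically. A lottery among $L$ lists acts like the budget $L\kappa$. Every non-randomized rule which cuts the Benjamini–Yekutieli list to a non-empty list of $o(m/\log m)$ entries has worst case FDR tending to one. If the true $p$-values are independent and the false ones are arbitrary, the price of a fixed budget is a power of the number of signals, and we find its exponent. Under basic independence there is no price.

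## 1. Introduction and motivation

A screening experiment often produces more discoveries than can be followed up. Let $H_1,\dots,H_m$ be hypotheses with $p$-values $p=(p_1,\dots,p_m)$ and order statistics $p_{1:m}\le\dots\le p_{m:m}$. The true and the false hypotheses are indexed by $I_0$ and $I_1$, we write $m_0=|I_0|$, and $p_i$ is uniform on $(0,1)$ for $i\in I_0$. If a test makes $R$ rejections, $V$ of them in $I_0$, then $\mathrm{FDR}=E(V/R)$ with $0/0=0$.

Under *arbitrary dependence* nothing more is assumed. Two smaller models serve for comparison.

**Independent nulls (IN):** *The $p_i$, $i\in I_0$, are independent. The other $p$-values may depend on them in any way.*

**Basic independence (BI):** *In addition to IN, the vectors $(p_i)_{i\in I_0}$ and $(p_i)_{i\in I_1}$ are independent.*

Put $h_k=\sum_{j=1}^k1/j$. The step-up (SU) test of Benjamini and Hochberg [1] (BH), with critical values $j\alpha/m$, has $\mathrm{FDR}\le\alpha$ under BI. The test of Benjamini and Yekutieli [2] (BY) divides these values by $h_m$ and is valid under arbitrary dependence. For sparse signals, Ditzhaus and Janssen [4] truncate the critical values at an index $k$ and need only the factor $h_k$.

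Now suppose that there is a *budget* of $\kappa$ rejections. FDR control does not pass to subsets of a list of rejections [5], and it can fail for the $\kappa$ smallest $p$-values. Ditzhaus and Janssen [4, Section 2.3] therefore introduce the *early stopped* SU test with critical values

$$\frac{\alpha}{m}\min(j,j^*),\qquad j^*=1\vee\max\{i: i\alpha/m<p_{\kappa+1:m}\}.\tag{1.1}$$

It respects the budget whenever the Bonferroni test does. It is valid under BI, and under dependence after a harmonic correction.

This test never rejects a $p$-value above $\alpha\kappa/m$. It may thus report nothing although BY rejects thousands of hypotheses. This happens, for instance, when the smallest attainable permutation $p$-value exceeds $\alpha\kappa/m$. Self-consistent procedures [3] and the Focused BH procedure [8] likewise tie the threshold to the number of discoveries that are reported.

On the other hand, it is folklore that a uniformly drawn part of a list has the same FDR as the whole list. This leads to the question of the present paper:

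- Can a test profit from the discoveries it does not report, without drawing lots?

There are many candidates. One could take every tenth entry of the list, spread the entries over the chromosomes, or use the digits of the $p$-values as a random seed. We show that under arbitrary dependence and sparsity none of these has an asymptotically smaller worst case FDR than keeping the $\kappa$ smallest $p$-values.

The closest earlier lower bounds are the sharpness results of Hommel [7], Lehmann and Romano [9, Lemma 3.1] and Guo and Rao [6]. They involve no budget and do not separate randomized from non-randomized tests. Xu and Ramdas [15] improve BY by randomization. The e-closure principle [16] characterizes all valid procedures and certifies some sublists of a given list. To our knowledge, no lower bound for all rules of shortening a list was available.

### 1.1. Truncated BH tests with a budget

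Take the critical values $\alpha\min(j,k)/(mD)$ with $\kappa\le k$. We want a non-empty list of at most $\kappa$ hypotheses whenever this SU test rejects something. With a lottery, the factor $D=h_k$ of [4] suffices. Without one, we show that

$$D=h_\kappa+\frac k\kappa-1\tag{1.2}$$

is sufficient. It is also asymptotically necessary for $k=o(m)$, among all tests that reject no $p$-value above a fixed $\lambda<1-\alpha$. Table 1 shows our finite sample bounds.

**Table 1.** Correction factors for $m=5\cdot10^5$, $\kappa=20$, $\alpha=0.05$ and $\lambda=1/2$.

| $k$ | 100 | 500 | 5000 |
|---|---|---|---|
| sufficient with a lottery | 5.2 | 6.8 | 9.1 |
| necessary without a lottery | 7.0 | 23.7 | 158 |
| sufficient without a lottery | 7.6 | 27.6 | 253 |

### 1.2. Overview

Section 2 gives one test for each of the three dependence models. Section 3 contains the lower bounds, which are our main results. Theorem 3.1 treats arbitrary dependence and rests on the Sauer–Shelah lemma. Theorem 3.4 treats independent nulls, and Corollary 3.5 compares the three models. Section 4 returns to the early stopped test and states the limits of our results. The proofs are in Section 5.

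## 2. First tests with a budget

Fix $1\le k\le m$, $0<\lambda<1$ and critical values

$$0=\alpha_{0:m}\le\alpha_{1:m}\le\dots\le\alpha_{k:m}\le\lambda,\qquad \alpha_{j:m}=\alpha_{k:m}\ \text{ for } j>k.$$

The SU test rejects the $N=\max\{j:p_{j:m}\le\alpha_{j:m}\}$ hypotheses with the smallest $p$-values, where $\max\emptyset=0$. For $N\ge1$ its list is $\mathcal L=\{i:p_i\le\alpha_{N:m}\}$.

A general *test* assigns to each $p$, measurably, a probability distribution on the subsets of $\{1,\dots,m\}$. The reported list is drawn from this distribution. The test has *lottery size* $L$ if for each $p$ at most $L$ lists have positive probability. Thus $L=1$ means non-randomized. For all lists of positive probability we require:

- **(T1)** $R\le\kappa$.
- **(T2)** No $H_i$ with $p_i>\lambda$ is rejected.
- **(T3)** $R\ge1$ whenever $p_{j:m}\le\alpha_{j:m}$ for some $j\le k$.

We assume neither symmetry nor monotonicity, and the reported list need not be a part of $\mathcal L$.

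The choice $k=r$, $\alpha_{r-1:m}=0$ and $\alpha_{r:m}=t$ gives an important special case of (T3):

- **(T3′)** $R\ge1$ whenever at least $r$ of the $p$-values are at most $t$.

### 2.1. A test under the basic independence assumption

Under BI the data can replace the lottery. If $N\ge1$, write $\mathcal L=\{i_0<\dots<i_{N-1}\}$. Let $U$ be the fractional part of $\sum_{i\in\mathcal L}p_i/\alpha_{N:m}$, with $U=0$ if $\alpha_{N:m}=0$. The *rotation test* reports the $\min(\kappa,N)$ cyclically consecutive entries of $\mathcal L$ that start at $i_{\lfloor NU\rfloor}$.

**Theorem 2.1.** *The rotation test is non-randomized and satisfies (T1)–(T3). Under BI its FDR equals that of the SU test.*

For the BH values this test makes at least as many rejections as the early stopped test whenever the latter respects the budget. It is too unstable to be recommended in practice. Its role is to show that the lower bounds below are caused by dependence.

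### 2.2. Tests under dependence

The *ad hoc test* of lottery size $L$ takes the $\min(N,L\kappa)$ smallest $p$-values, with ties broken by index. It splits them into at most $L$ groups of at most $\kappa$ elements and reports one group, with probability proportional to its size. For $L=1$ it keeps the top of the list. Put

$$\Gamma_K=m\sum_{j=1}^k\frac{\alpha_{j:m}-\alpha_{j-1:m}}{\min(j,K)}.\tag{2.1}$$

For $K\ge k$ this is the usual dependence bound for SU tests, see [4, 6]. The argument of [2] gives the following.

**Theorem 2.2.** *The ad hoc test satisfies (T1)–(T3). Under arbitrary dependence it has $\mathrm{FDR}\le(m_0/m)\,\Gamma_{L\kappa}$.*

Under IN, a model studied by Su [13], small true $p$-values rarely cluster. Let $\kappa\le r\le m$ and $0<t\le\lambda$. Divide the indices in advance into $b=\lfloor r/\kappa\rfloor$ blocks of at most $\lceil m/b\rceil$ elements. The *block test* looks for the first block with at least $\kappa$ $p$-values in $[0,t]$ and reports the $\kappa$ smallest of them. If there is no such block, it reports nothing.

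**Theorem 2.3.** *The block test satisfies (T1), (T2) and (T3′). Under IN,*

$$\mathrm{FDR}\le\frac1\kappa\sum_{d=1}^\kappa\min\Big\{1,\ \frac{r}{\kappa\, d!}\Big(\frac{3\kappa mt}{r}\Big)^d\Big\}.\tag{2.2}$$

## 3. Main results

### 3.1. A lower bound under arbitrary dependence

For $0<\rho<1/2$ define

$$\psi(\rho)=\max_{\rho<\eta<1/2}\frac{\mathrm{kl}(\rho,\eta)}{\log\frac{1-\eta}{1-2\eta}},\qquad \mathrm{kl}(\rho,\eta)=\rho\log\frac\rho\eta+(1-\rho)\log\frac{1-\rho}{1-\eta}.\tag{3.1}$$

Then $0<\psi\le1$. Letting first $\rho$ and then $\eta$ tend to zero shows that $\psi(\rho)\to1$ as $\rho\to0$. The choices $\eta=0.035,\ 0.07,\ 0.09,\ 0.2$ give

$$\psi(0.0002)>0.93,\quad\psi(0.001)>0.859,\quad\psi(0.002)>0.81,\quad\psi(0.01)>0.629 .$$

**Theorem 3.1.** *Let $k<m/2$, and consider any test of lottery size $L$ with (T1)–(T3). Then there are a set $I_0$ and a distribution of $p$, with uniform $p_i$ for $i\in I_0$, such that*

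$$\mathrm{FDR}\ \ge\ P(V=R\ge1)\ \ge\ \psi(k/m)\,\min\{\Gamma_{L\kappa},\,1-\lambda\}.\tag{3.2}$$

*This distribution has a Lebesgue density, and $P(p_i\le x)\ge x$ for all $i\in I_1$ and $x\in[0,1]$.*

So the bound concerns the probability that the entire reported list is wrong. It does not rely on ties or on the behaviour of the test on a null set.

**Corollary 3.2.** *Let $m\to\infty$, where all other parameters may depend on $m$. Suprema refer to arbitrary dependence.*

*(a) Let $k/m\to0$ and $0<\Gamma_{L\kappa}\le1-\lambda$. With the infimum over all tests of lottery size $L$ that satisfy (T1)–(T3),*

$$\inf\,\sup\,\mathrm{FDR}=(1+o(1))\,\Gamma_{L\kappa}.$$

*In particular, the ad hoc test is asymptotically minimax.*

*(b) Fix $\alpha\in(0,1)$. Consider tests of lottery size $L$ which report at most $\kappa$ entries of the BY list, and at least one if that list is non-empty. If $L\kappa=o(m/\log m)$, then $\sup\mathrm{FDR}\to1$ for every sequence of such tests. If $L\kappa\log(m)/m\to\infty$, then the ad hoc test has $\sup\mathrm{FDR}\le\alpha+o(1)$.*

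For the critical values of Section 1.1 we have $\Gamma_\kappa=\alpha(h_\kappa+k/\kappa-1)/D$. If $\alpha<(1-\lambda)\psi(k/m)$, then FDR control without a lottery forces

$$D\ge\psi(k/m)\,(h_\kappa+k/\kappa-1).$$

Together with Theorem 2.2 this gives (1.2) and Table 1.

**Example 3.3 (Monte Carlo $p$-values).** Let $m=10^5$, and let the true $p$-values be uniform on $\{1/B,2/B,\dots,1\}$ with $B=10^4$. Suppose that a list of at most $20$ hypotheses is wanted whenever $200$ or more $p$-values equal $1/B$.

Drawing $20$ of them by lot gives $\mathrm{FDR}\le m/(200B)=0.05$ under arbitrary dependence. Every non-randomized rule which picks between $1$ and $20$ of them has worst case FDR above $0.40$. To see this, compose the rule with the rounding $p_i\mapsto\max(1,\lceil Bp_i\rceil)/B$ and apply (3.2) with $k=200$ and $\lambda=\Gamma_{20}=1/2$.

### 3.2. A lower bound for independent nulls

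**Theorem 3.4.** *Let $r\le m/8$, $0<t\le\lambda$ and $q=mt/(8r+mt)$. For every non-randomized test with (T1), (T2) and (T3′) there is a distribution satisfying IN such that*

$$\mathrm{FDR}\ \ge\ (1-e^{-r/2})\,\frac1\kappa\sum_{d=1}^\kappa\big(1-\exp(-rq^d)\big).\tag{3.3}$$

For fixed $\kappa$, the $d$-th summands in (2.2) and (3.3) both pass from $0$ to $1$ when $mt$ is of order $r^{1-1/d}$. This exponent is familiar from Turán's problem for hypergraphs [12], and the block test uses the pigeonhole construction from that subject.

For a given dependence model, let $t^*$ be the supremum of all $t\le\lambda$ for which some non-randomized test with (T1), (T2) and (T3′) controls the FDR at level $\alpha$. It measures how small $r$ of the $p$-values must be before a report can be guaranteed.

**Corollary 3.5.** *Fix $\kappa$, $\lambda$ and $0<\alpha<1-\lambda$, and put $a=\lceil\alpha\kappa\rceil$. Let $r\to\infty$ and $r/m\to0$.*

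*(a) Under BI, eventually $mt^*\ge\alpha r$.*

*(b) Under IN there are constants $c,C>0$, depending on $\alpha$ and $\kappa$, such that eventually*

$$c\,r^{1-1/a}\le mt^*\le C\,r^{1-1/a}(\log r)^{1/a}.$$

*The logarithm can be omitted if $\alpha\kappa$ is not an integer.*

*(c) Under arbitrary dependence, $mt^*\to\alpha\kappa$.*

Part (c) answers the question of the introduction. The ceiling $\alpha\kappa/m$ of the early stopped test is asymptotically the best guarantee, even though $r/\kappa\to\infty$.

Under IN, a budget of logarithmic size marks the point at which thresholds of BH order become available.

**Corollary 3.6.** *Assume IN. Let $r\to\infty$, $r/m\to0$ and $t=\alpha r/m$, with $\alpha,\lambda\in(0,1)$ fixed.*

*(a) If $\kappa=o(\log r)$, then $\sup\mathrm{FDR}\to1$ for every sequence of non-randomized tests with (T1), (T2) and (T3′).*

*(b) If $\kappa/\log r\to\infty$ and $\kappa=o(r)$, then the block test has $\sup\mathrm{FDR}\le\alpha+o(1)$.*

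## 4. Miscellaneous

The BH test remains valid under positive regression dependence (PRDS) [2]. One might hope that the early stopped test needs no correction there either. It does need one.

**Example 4.1.** Let $\kappa<m$ and $I_1=\{1,\dots,\kappa\}$, and let the true $p$-values be independent. Put

$$M=\Big\lceil\frac m\alpha\min_{i\in I_0}p_i\Big\rceil,\qquad p_l=\min\Big\{1,\ \frac\alpha m\big(M+\mathbf 1\{l\ge M\}\big)\Big\},\quad l\in I_1 .$$

Each $p_l$ is a non-decreasing function of the true $p$-values, so PRDS holds.

Fix $j\le\kappa$. Suppose that one true $p$-value lies in $((j-1)\alpha/m,\,j\alpha/m]$ and that all other true ones exceed $j\alpha/m$. Then exactly $j$ of the $p$-values are at most $j\alpha/m$, and at least $\kappa+1$ are at most $(j+1)\alpha/m$. Hence the test (1.1) has $j^*=R=j$ and $V=1$. Summing over $j$ gives

$$\mathrm{FDR}\ge\frac{m_0}{m}\,\alpha\sum_{j=1}^\kappa\frac1j\Big(1-\frac{j\alpha}m\Big)^{m_0-1}\longrightarrow\ \alpha\sum_{j=1}^\kappa\frac{e^{-j\alpha}}{j}\qquad(m\to\infty).$$

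As $\alpha\to0$, the last sum tends to the full harmonic factor $h_\kappa$.

**Remark 4.2.** Our lower bounds have two limitations.

First, (T3) must hold for every $p$, as it does for any rule that shortens a list without emptying it. We make no claim about tests that are only required to report with high probability under a particular alternative.

Second, Theorem 3.1 is shown to be sharp only for $k=o(m)$. For $k\ge m/2$ it can be applied to an initial segment of the critical values, but we do not know the minimax FDR in that range.

## 5. Proofs

The two lower bounds come first. They are followed by the results of Section 2 and by the corollaries.

### 5.1. Proof of Theorem 3.1

We use the lemma of Sauer [10] and Shelah [11] in the following form. *Let $\mathcal F$ be a family of subsets of a finite set $A$. Suppose that every $j$-element set $S\subset A$ has a subset which is not of the form $S\cap F$ with $F\in\mathcal F$. Then $|\mathcal F|\le\sum_{i<j}\binom{|A|}{i}$.*

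Let $f$ assign to each $j$-element set $S\subset\{1,\dots,m\}$ a non-empty subset $f(S)\subset S$. We say that $S$ *fits* a set $I$ if

$$S\setminus I=f(S).$$

In the application $I$ is the set of false hypotheses and $S$ is the set of small $p$-values. A fit then means that the test selects precisely the true hypotheses in $S$.

Go through the sets that fit $I$ in lexicographic order, and keep $S$ if $f(S)$ is disjoint from $f(S')$ for all $S'$ kept so far. Let $\mathcal S(I)$ be the family of kept sets, and put $C(I)=\bigcup_{S\in\mathcal S(I)}f(S)$. Then $C(I)\cap I=\emptyset$, and $f(S)$ meets $C(I)$ for every $S$ that fits $I$.

**Lemma 5.1.** *Let $1\le j\le k$ and $k/m<\eta<1/2$. Let $I$ contain each index independently with probability $\eta$. Then, for every $f$,*

$$E|C(I)|\ \ge\ m\,\frac{\mathrm{kl}(k/m,\eta)}{\log\frac{1-\eta}{1-2\eta}}.$$

*Proof.* We use a second sample, in the manner of Vapnik and Chervonenkis [14]. Put each index independently into $I$, into a set $J$, or into neither, with probabilities $\eta$, $\eta$ and $1-2\eta$. Consider the event $G=\{J\cap C(I)=\emptyset\}$, and let $z=(1-2\eta)/(1-\eta)$.

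Given $I$, each index outside $I$ avoids $J$ independently with probability $z$. By Jensen's inequality,

$$P(G)=E\,z^{|C(I)|}\ge z^{E|C(I)|}.\tag{5.1}$$

Now put $A=I\cup J$ and

$$\mathcal F_A=\{F\subset A:\ S\cap F\ne f(S)\text{ for all $j$-element sets }S\subset A\}.$$

On $G$ we have $J\in\mathcal F_A$. Otherwise some $S\subset A$ would satisfy $S\setminus I=S\cap J=f(S)$. This $S$ fits $I$, so $f(S)\subset J$ would meet $C(I)$.

Given $A$, the set $J$ is uniform among the subsets of $A$. The Sauer–Shelah lemma applies to $\mathcal F_A$ and yields

$$P(G\mid A)\le2^{-|A|}\sum_{i<j}\binom{|A|}{i}=P(|J|<j\mid A).$$

Since $|J|$ is binomial with parameters $m$ and $\eta$, Chernoff's bound gives

$$P(G)\le P(|J|\le k)\le\exp\{-m\,\mathrm{kl}(k/m,\eta)\}.$$

Comparing this with (5.1) and taking logarithms proves the lemma. ∎

We turn to the theorem. Write $\Delta_j=\alpha_{j:m}-\alpha_{j-1:m}$, $K=L\kappa$ and $\Gamma=\Gamma_K$. We may assume $\Gamma>0$.

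*Step 1: the maps $f$.* For $\xi\in(0,1)^m$ and a set $S$ with $1\le|S|=j\le k$, define the vector $p(\xi,S)$ by

$$p_i(\xi,S)=\begin{cases}\alpha_{j-1:m}+\Delta_j\xi_i,& i\in S,\\ \lambda+(1-\lambda)\xi_i,& i\notin S.\end{cases}$$

Let $f_\xi(S)$ be the union of all lists that have positive probability at $p(\xi,S)$. By (T3) these lists are non-empty, and by (T2) they lie in $S$. By (T1) we get $|f_\xi(S)|\le\min(j,K)$.

For a set $I$, let $\mathcal S_j(\xi,I)$ and $C_j(\xi,I)$ be the objects constructed above from $f_\xi$ on the $j$-element sets. They are measurable in $\xi$, because they are determined by the finitely many sets $f_\xi(S)$.

*Step 2: the false hypotheses.* Put

$$n(\xi,I)=\sum_{j=1}^k\Delta_j\,|\mathcal S_j(\xi,I)|,\qquad g(\xi,I)=\sum_{j=1}^k\Delta_j\,\frac{|C_j(\xi,I)|}{\min(j,K)} .$$

Then $g\le n$ and $g\le\Gamma$. Consequently,

$$\min(n,1-\lambda)\ \ge\ \frac g\Gamma\,\min(\Gamma,1-\lambda).$$

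Let $I$ be random as in Lemma 5.1, with $\eta$ the maximizer in (3.1) for $\rho=k/m$. The lemma gives $E\,g(\xi,I)\ge\psi(k/m)\Gamma$ for every $\xi$. By Fubini's theorem there is a fixed set $I_1$ with

$$w:=\int\min\{n(\xi,I_1),1-\lambda\}\,d\xi\ \ge\ \psi(k/m)\min(\Gamma,1-\lambda).\tag{5.2}$$

Let $I_0$ be its complement.

*Step 3: the event on which the list is wrong.* Let $c(\xi)=\min\{1,(1-\lambda)/n(\xi,I_1)\}$, with $c(\xi)=1$ if $n(\xi,I_1)=0$. Writing $\epsilon_x$ for the Dirac measure at $x$, define

$$\nu=\int c(\xi)\sum_{j=1}^k\Delta_j\sum_{S\in\mathcal S_j(\xi,I_1)}\epsilon_{p(\xi,S)}\,d\xi .$$

This measure has a Lebesgue density and total mass $w\le1-\lambda$. Every $S$ in the sum fits $I_1$, so $f_\xi(S)\subset I_0$. Hence, for $\nu$-almost all $p$, each possible list has $V=R\ge1$.

Fix $i\in I_0$. For given $\xi$ and $j$, the sets $S\cap I_0=f_\xi(S)$ with $S\in\mathcal S_j(\xi,I_1)$ are disjoint. So $i$ belongs to at most one of these $S$. The terms with $i\notin S$ have total weight at most $c(\xi)n(\xi,I_1)\le1-\lambda$. For a Borel set $B\subset[0,1]$ it follows that

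$$\nu(p_i\in B)\le\int\Big[\sum_{j=1}^k\Delta_j\mathbf 1\{\alpha_{j-1:m}+\Delta_j\xi_i\in B\}+(1-\lambda)\mathbf 1\{\lambda+(1-\lambda)\xi_i\in B\}\Big]d\xi .$$

The right side is the Lebesgue measure of $B\cap\big((0,\alpha_{k:m}]\cup(\lambda,1]\big)$. Thus the $i$-th marginal $\nu_i$ of $\nu$ is bounded by the uniform distribution $\mathcal U$ on $(0,1)$.

*Step 4: completion.* For $i\in I_0$ let $Q_i=(\mathcal U-\nu_i)/(1-w)$, which is a probability measure. For $i\in I_1$ let $Q_i$ be uniform on $(0,\lambda)$. Then

$$P=\nu+(1-w)\bigotimes_{i=1}^mQ_i$$

is a probability measure with a density, and its marginals in $I_0$ are uniform. It satisfies $P(V=R\ge1)\ge w$, so (3.2) follows from (5.2).

Finally let $i\in I_1$. For $x\le\lambda$ we have $P(p_i\le x)\ge(1-w)x/\lambda\ge x$. For $x>\lambda$ only the terms of $\nu$ with $i\notin S$ contribute to $P(p_i>x)$, and they contribute at most $1-x$ as in Step 3. ∎

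### 5.2. Proof of Theorem 3.4

Let $I_1$ contain each index independently with probability $\eta=4r/m\le1/2$. Independently of $I_1$, let $u_1,\dots,u_m$ be independent and uniform on $(0,1)$. Put $x_i=u_i$ for $i\in I_0$ and $x_i=tu_i$ for $i\in I_1$.

For a set $T$, let $x^T$ be the vector obtained from $x$ by setting the coordinates in $T$ to $1$. Define $p=x^T$, where $T$ is the lexicographically first subset of $I_1$ that maximizes $V/R$ at $x^T$. Given $I_1$, the distribution of $p$ satisfies IN. It therefore suffices to prove (3.3) on average over $I_1$.

Let $A=\{i:x_i\le t\}\supset I_1$. By Chernoff's bound, $P(|A|<2r)\le e^{-r/2}$. Given $x$, the events $\{i\in I_0\}$ are independent. Their probability is $1$ for $i\notin A$, and for $i\in A$ it is

$$\frac{(1-\eta)t}{\eta+(1-\eta)t}\ \ge\ \frac{t}{2\eta+t}=q .$$

Fix $d\le\kappa$, and condition on an $x$ with $|A|\ge2r$. Start with $T=\emptyset$ and run at most $r$ rounds of the following search.

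1. Apply the test to $x^T$. Since $|T|<r$, at least $r$ coordinates are at most $t$. So the list has $R\ge1$ entries by (T3′), and it avoids $T$ by (T2).
2. For the first $\min(d,R)$ entries of the list, reveal one after the other whether they belong to $I_0$.
3. At the first entry in $I_1$, stop revealing, add this entry to $T$ and begin a new round. If all $\min(d,R)$ entries are in $I_0$, the search has succeeded.

At the start of a round, every index outside $T$ is either known to be in $I_0$ or has not been examined. Hence each round succeeds with conditional probability at least $q^d$. The search fails with probability at most $(1-q^d)^r\le\exp(-rq^d)$.

A success provides a set $T\subset I_1$ with $V/R\ge\min(d,R)/R\ge d/\kappa$ at $x^T$. By the choice of $p$,

$$P(V/R\ge d/\kappa)\ge(1-e^{-r/2})\big(1-\exp(-rq^d)\big).$$

Now (3.3) follows from $E(V/R)\ge\kappa^{-1}\sum_{d=1}^\kappa P(V/R\ge d/\kappa)$. ∎

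### 5.3. Proof of Theorem 2.1

Conditions (T1)–(T3) are clear. For a set $S$ with $s\ge1$ elements, the event $\{\mathcal L=S\}$ is the intersection of $\{p_i\le\alpha_{s:m}\text{ for all }i\in S\}$ with

$$\big\{s+\#\{i\notin S:p_i\le\alpha_{j:m}\}<j\ \text{ for all } s<j\le m\big\}.$$

The second event involves only the coordinates outside $S$.

Let $P(\mathcal L=S)>0$. If $S\cap I_0=\emptyset$, neither test makes a false rejection on $\{\mathcal L=S\}$. Otherwise $\alpha_{s:m}>0$, and we pick $i\in S\cap I_0$. Under BI, given $\mathcal L=S$ and all other $p$-values, $p_i/\alpha_{s:m}$ is uniform on $(0,1)$. Then so is $U$.

Hence each entry of $S$ is reported with conditional probability $\min(\kappa,s)/s$. This gives $E(V/R\mid\mathcal L=S)=|S\cap I_0|/s$, as for the SU test. ∎

### 5.4. Proof of Theorem 2.2

Conditions (T1)–(T3) are clear. For $x\le\alpha_{k:m}$ let $j(x)=\min\{j\ge1:x\le\alpha_{j:m}\}$. Given $p$, the mean of $V/R$ over the lottery is the proportion of true hypotheses among the $\min(N,L\kappa)$ retained ones. Each retained $p_i$ satisfies $j(p_i)\le N$. Therefore

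$$\mathrm{FDR}\le\sum_{i\in I_0}E\Big(\frac{\mathbf 1\{p_i\le\alpha_{k:m}\}}{\min(j(p_i),L\kappa)}\Big)=\frac{m_0}m\,\Gamma_{L\kappa}.\qquad∎$$

### 5.5. Proof of Theorem 2.3

Conditions (T1) and (T2) are clear. Since $b\kappa\le r$, (T3′) follows from the pigeonhole principle. Since $b\ge r/(2\kappa)$, each block has at most $n=\lceil m/b\rceil\le3\kappa m/r$ elements.

Let $Z$ be the largest number of true $p$-values in $[0,t]$ within one block. Then $V/R\le\min(Z,\kappa)/\kappa$. Under IN,

$$P(Z\ge d)\le b\binom nd t^d\le\frac{r}{\kappa\,d!}\Big(\frac{3\kappa mt}r\Big)^d .$$

Summing over $d\le\kappa$ gives (2.2). ∎

### 5.6. Proof of Corollary 3.2

**(a):** Combine Theorems 2.2 and 3.1 with $\psi(k/m)\to1$.

**(b):** Let $K=L\kappa=o(m/\log m)$ and $k=\lceil(mK\log m)^{1/2}\rceil=o(m)$. The tests satisfy (T2) with $\lambda=\alpha/h_m\to0$. They satisfy (T3) for the first $k$ critical values of BY. For these values $\Gamma_K\ge\alpha k/(Kh_m)\to\infty$, so the bound (3.2) tends to one.

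For the second claim, Theorem 2.2 with $k=m$ gives $\mathrm{FDR}\le\alpha(h_m+m/K)/h_m\to\alpha$. ∎

### 5.7. Proof of Corollary 3.5

A test that satisfies (T3′) for some $t$ also does so for every smaller $t$. All thresholds used below tend to zero, so they are eventually at most $\lambda$.

**(a):** The SU test behind (T3′) has $\mathrm{FDR}\le mt/r$, by Theorem 2.2 with budget $m$. Apply Theorem 2.1 with $t=\alpha r/m$.

**(b):** Let $mt=c\,r^{1-1/a}$ in (2.2). The summands with $d<a$ are at most $1$. The summand with $d=a$ is at most $(3\kappa c)^a$, and those with $d>a$ tend to zero. Since $a-1<\alpha\kappa$, the block test eventually has level $\alpha$ if $c$ is small.

For the upper bound, first let $a>\alpha\kappa$ and $mt=C\,r^{1-1/a}$. Then $rq^a\to(C/8)^a$, and $rq^d\to\infty$ for $d<a$. The lower limit of (3.3) is thus at least $(a-\exp\{-(C/8)^a\})/\kappa$. This exceeds $\alpha$ if $C$ is large.

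Now let $a=\alpha\kappa$, so that $a<\kappa$, and take $mt=24\,r^{1-1/a}(\log r)^{1/a}$. Eventually $rq^a\ge2\log r$, and hence $rq^{a+1}\ge q\ge1/r$. The first $a+1$ summands of (3.3) give

$$\kappa\,\mathrm{FDR}\ge(1-e^{-r/2})\Big(a-\frac a{r^2}+\frac1{2r}\Big),$$

which exceeds $a=\alpha\kappa$ for large $r$.

**(c):** Here $\Gamma_\kappa=mt/\kappa$ for $r\ge\kappa$. Theorem 2.2 gives $mt^*\ge\alpha\kappa$. Eventually $(1-\lambda)\psi(r/m)>\alpha$, and then Theorem 3.1 gives $mt^*\le\alpha\kappa/\psi(r/m)$. ∎

### 5.8. Proof of Corollary 3.6

**(a):** Here $q=\alpha/(8+\alpha)$ is constant, so $rq^\kappa\to\infty$. Hence (3.3) tends to one.

**(b):** In the notation of Section 5.5, the number of true $p$-values in $[0,t]$ within a block is binomial. Its mean is at most $nt\le\alpha r/b+t=(\alpha+o(1))\kappa$.

Fix $\varepsilon>0$. By Bernstein's inequality there is a $\delta>0$ such that eventually $P(Z\ge(\alpha+\varepsilon)\kappa)\le re^{-\delta\kappa}$, uniformly over IN. This bound tends to zero, so $\sup\mathrm{FDR}\le\alpha+\varepsilon+o(1)$. ∎
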